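# MOMENT OPTIMALITY IN FINITE MARKOV DECISION PROCESSES: A SHORT PROOF FOR CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

Jaquette showed that a discounted continuous time Markov decision process with finitely many states and actions has a stationary policy that is moment optimal among piecewise constant policies, and that finitely many steps suffice to find one. Both assertions are derived here from one identity for the first moment at which two policies can differ. The proof uses no transforms, and it covers all measurable policies and every initial distribution.

*Key words and phrases.* Markov decision processes, moment optimality, policy iteration, discounted return.

## 1. Introduction.

Moment optimality ranks policies by the mean of the discounted return, and breaks ties in favor of a smaller second moment, then a larger third moment, and so on. Jaquette (1973, 1975) established the existence of stationary moment optimal policies for finite state and action sets. This note gives a short proof of his continuous time theorem.

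The proof in Jaquette (1975) introduces operators on a space of analytic functions containing the negative Laplace transforms of the returns. It differentiates and iterates these operators, and translates between lexicographic order and inequalities near the origin. It then finds the best stationary policy through nested sets of actions, and reaches piecewise constant policies by a separate approximation. In discrete time, Bäuerle, Pitera and Stettner (2026, Theorem 4.1) have recently given a detailed proof of the companion result for exponential utility, also by analyticity and iterated comparisons. None of these steps is needed for our Theorem 1. The chain rule and Dynkin's formula give a comparison lemma, which is used once to improve a policy and once to show that an unimprovable policy is optimal.

The ingredients have earlier sources. The scheme is the policy iteration of Howard (1960), with a lexicographic test as in Miller and Veinott (1969). The recursion (3.1) and the test quantities (3.2) occur in Jaquette (1975), where they come from Taylor coefficients. The chain rule step is the one behind Kac's moment formula; see Fitzsimmons and Pitman (1999), and Sobel (1982) for related moment formulas. Closest to our Lemma 3.1 is the known reduction of variance minimization, at a fixed mean, to an ordinary discounted problem; see Guo, Huang and Zhang (2015) and the variance difference formula of Xia (2018). Moment optimality is also treated by Kadota, Kurano and Yasuda (1995) and by Lin (1992). The last paper is cited from memory and was not available for comparison.

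Section 2 fixes the model, and Section 3 contains the whole proof. Section 4 has two supplements that the proof does not use: a computable bound on the number of moments to be examined, and the consequence for exponential utility with small risk aversion.

## 2. Model and notation.

The states are $1,\dots,s$, and state $i$ has a finite nonempty action set $A_i$. An action $a\in A_i$ earns return at the rate $r(i,a)$ and causes jumps to $j\ne i$ at the rate $q(j\mid i,a)\in[0,\infty)$. Put $q(i\mid i,a)=-\sum_{j\ne i}q(j\mid i,a)$. For $f\in F=A_1\times\dots\times A_s$, let $Q_f$ be the matrix with entries $q(j\mid i,f(i))$, and let $D_f$ be the diagonal matrix with entries $r(i,f(i))$.

A *policy* is a Lebesgue measurable map $\pi:[0,\infty)\to F$. The constant map with value $f$ is the stationary policy $f^\infty$. A policy and an initial distribution $\mu$ determine a right continuous Markov process $X_t$. Its transition matrices $P(t,u)$ are absolutely continuous in $u$ and satisfy the forward equation
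$$P(t,t)=I,\qquad \partial_uP(t,u)=P(t,u)Q_{\pi(u)}\quad\text{for almost all }u\ge t;$$
see Miller (1968). In particular $P_{ii}(0,t)\ge e^{-ct}>0$, where $c$ is the largest total jump rate.

Write $a_t=\pi(t)(X_t)$ for the action in use, and $E_t$ for conditional expectation given the path up to time $t$. The abbreviation "a.e." refers to the product of Lebesgue measure in $t$ and the law of the process. For $\beta>0$ and $v\in\mathbb R^s$, integrating the derivative of $u\mapsto e^{-\beta u}P(t,u)v$ over $[t,\infty)$ and using the Markov property gives Dynkin's formula
$$0=e^{-\beta t}v(X_t)+E_t\int_t^\infty e^{-\beta u}\Big[\sum_jq(j\mid X_u,a_u)v(j)-\beta v(X_u)\Big]du. \tag{2.1}$$

Fix the discount rate $\alpha>0$. The return and its signed moments are
$$R=\int_0^\infty e^{-\alpha t}r(X_t,a_t)\,dt,\qquad N_n^\mu(\pi)=(-1)^{n+1}E[R^n],$$
and $N^\mu(\pi)$ is the sequence $(N^\mu_n(\pi))_{n\ge1}$. For real sequences, $x\succ y$ means that $x-y$ has a first nonzero term and that this term is positive. This is a total order. We shall find an $f$ such that
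$$N^\mu(f^\infty)\succeq N^\mu(\pi)\qquad\text{for all }\pi\text{ and all }\mu. \tag{2.2}$$

Jaquette collects the $n$th signed moments for the $s$ initial states into a vector. A policy is *moment optimal* if, at the first $n$ (if any) where its vector differs from that of another policy, its vector is at least as large in every component. Taking $\mu$ to be each point mass in turn shows that (2.2) implies moment optimality.

## 3. Constructing an optimal policy.

Fix $f\in F$. Define vectors $v_n$ by
$$v_0=-\mathbf 1,\qquad (Q_f-n\alpha I)v_n=nD_fv_{n-1}\quad(n\ge1). \tag{3.1}$$
The matrix on the left is strictly diagonally dominant, hence invertible. For $a\in A_i$ and $n\ge1$ put
$$d_n(i,a)=\sum_jq(j\mid i,a)v_n(j)-n\alpha v_n(i)-n\,r(i,a)v_{n-1}(i), \tag{3.2}$$
and let $d^f(i,a)$ be the sequence $(d_n(i,a))_{n\ge1}$. Equation (3.1) says that $d^f(i,f(i))=0$ for every $i$.

**LEMMA 3.1.** *Let $\pi$, $\mu$ and $n\ge1$ be given. Then $N_n^\mu(f^\infty)=\sum_i\mu_iv_n(i)$. If the process governed by $\pi$ and $\mu$ satisfies $d_k(X_t,a_t)=0$ a.e. for $1\le k<n$, then*
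$$N_n^\mu(\pi)-N_n^\mu(f^\infty)=E\int_0^\infty e^{-n\alpha t}d_n(X_t,a_t)\,dt. \tag{3.3}$$

PROOF. Let $Z_t=\int_t^\infty e^{-\alpha u}r(X_u,a_u)\,du$ and $W_n(t)=(-1)^{n+1}Z_t^n$, with $W_0=-1$. Each path of $Z$ is Lipschitz and tends to zero, so the chain rule gives
$$W_n(t)=-\int_t^\infty e^{-\alpha u}\,n\,r(X_u,a_u)W_{n-1}(u)\,du. \tag{3.4}$$
We show by induction on $n$ that the hypothesis on $d_1,\dots,d_{n-1}$ implies, for every $t$,
$$E_tW_n(t)=e^{-n\alpha t}v_n(X_t)+E_t\int_t^\infty e^{-n\alpha u}d_n(X_u,a_u)\,du. \tag{3.5}$$

For every $u$ we have $E_uW_{n-1}(u)=e^{-(n-1)\alpha u}v_{n-1}(X_u)$. Indeed, if $n=1$ both sides are $-1$, and if $n>1$ this is (3.5) for $n-1$, whose integral vanishes by hypothesis. The integrand in (3.4) is bounded by a constant times $e^{-\alpha u}$. Fubini's theorem and $E_t=E_tE_u$ therefore give
$$E_tW_n(t)=-E_t\int_t^\infty e^{-n\alpha u}\,n\,r(X_u,a_u)v_{n-1}(X_u)\,du.$$
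Adding (2.1) with $\beta=n\alpha$ and $v=v_n$ yields (3.5).

Now take expectations in (3.5) at $t=0$. The policy $f^\infty$ makes every $d_k(X_t,a_t)$ vanish, so for it we get $N_n^\mu(f^\infty)=\sum_i\mu_iv_n(i)$. For $\pi$ we then get (3.3). ∎

**LEMMA 3.2.** *If the process governed by $\pi$ and $\mu$ satisfies $d^f(X_t,a_t)\succeq0$ a.e., then $N^\mu(\pi)\succeq N^\mu(f^\infty)$, with equality exactly when $d^f(X_t,a_t)=0$ a.e. The same holds with $\preceq$ in both places.*

PROOF. If every $d_n(X_t,a_t)$ vanishes a.e., all moments agree by (3.3). Otherwise let $n$ be the least index for which it does not. The earlier terms vanish a.e., so $d_n(X_t,a_t)\ge0$ a.e., with strict inequality on a set of positive measure. By (3.3) the moments of order less than $n$ agree, and $N_n^\mu(\pi)>N_n^\mu(f^\infty)$. For $\preceq$, reverse the inequalities. ∎

A *switch* replaces a single component $f(i)$ of $f$ by an action $a\in A_i$ with $d^f(i,a)\succ0$.

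**THEOREM 1.** *Starting from any element of $F$, successive switches lead in fewer than $|F|$ steps to an $f$ that admits no switch. This $f$ satisfies (2.2). Thus $f^\infty$ is moment optimal among all measurable policies, and in particular among piecewise constant ones. There is a finite $n^*$, depending only on the model, such that every switch and the decision to stop are determined by (3.1) and (3.2) for $n\le n^*$.*

PROOF. Let $g$ arise from $f$ by a switch to $a$ in state $i$, and let $\nu$ be the uniform initial distribution. Under $g^\infty$ the sequence $d^f(X_t,a_t)$ equals $d^f(i,a)\succ0$ when $X_t=i$, and is zero otherwise. The event $X_t=i$ has positive probability for every $t$, so Lemma 3.2 gives $N^\nu(g^\infty)\succ N^\nu(f^\infty)$. Hence no element of $F$ is visited twice.

When no switch is possible, $d^f(i,a)\preceq0$ for all $i$ and $a$. Lemma 3.2 then applies to every $\pi$ and $\mu$, and gives (2.2).

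Finally, there are only finitely many sequences $d^f(i,a)$ as $f$, $i$ and $a$ vary. Choose $n^*$ so that each nonzero one has a nonzero term among its first $n^*$. ∎

The equality case of Lemma 3.2 also identifies all optimal policies. Let $f$ be as in the theorem. Since $P_{ii}(0,t)>0$, a policy $\pi$ is moment optimal exactly when $\pi(t)\in\prod_i\{a\in A_i:d^f(i,a)=0\}$ for almost all $t$.

## 4. A computable cutoff and exponential utility.

Jaquette (1975) also obtains his cutoff from the finiteness of $F$, and he stops when all remaining policies have returns with the same distribution. The next lemma shows that our cutoff can be computed from the data. Its proof is a standard argument for sequences satisfying linear recurrences with polynomial coefficients; cf. Stanley (1980).

**LEMMA 4.1.** *A valid $n^*$ in Theorem 1 can be found from $q$, $r$ and $\alpha$ by finitely many exact arithmetic operations and comparisons.*

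PROOF. Fix $f$, $i$ and $a$. Let $q_a$ be the row vector $q(\cdot\mid i,a)$ and $e_i$ the $i$th unit row vector. Put
$$T(x)=x(Q_f-x\alpha I)^{-1}D_f,$$
$$c_0(x)=(q_a-x\alpha e_i)T(x)-x\,r(i,a)e_i,\qquad c_{k+1}(x)=c_k(x+1)T(x).$$
All entries are rational functions of $x$ with no poles in $x>0$. Since $v_n=T(n)v_{n-1}$, we have $d_{n+k}(i,a)=c_k(n)v_{n-1}$ for $n\ge1$ and $k\ge0$.

The $s+1$ rows $c_0,\dots,c_s$ are linearly dependent over the field of rational functions. Gaussian elimination produces polynomials $p_0,\dots,p_m$, with $m\le s$ and $p_m\ne0$, such that $\sum_kp_kc_k=0$. Hence
$$\sum_{k=0}^mp_k(n)\,d_{n+k}(i,a)=0\qquad(n\ge1).$$
Scale these polynomials so that $p_m$ is monic, and let $K$ be an integer exceeding the sum of the absolute values of its coefficients. Then $p_m(n)\neq0$ for $n>K$. If the first $K+m$ terms of $d^f(i,a)$ vanish, the recurrence therefore forces all later terms to vanish. Take $n^*$ to be the largest value of $K+m$ over all $f$, $i$ and $a$. ∎

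We end by recovering the transform inequality of Jaquette (1975, Section 4), now for measurable policies. The proof is a martingale form of his verification argument.

**COROLLARY 4.2.** *Let $f$ admit no switch. There is a $\lambda_0>0$ such that $f^\infty$ maximizes $E[-e^{-\lambda R}]$ over all measurable policies, for every $\lambda\in[0,\lambda_0]$ and every initial distribution.*

PROOF. Since $R$ is bounded, Lemma 3.1 shows that $V(\lambda,i)=\sum_{n\ge0}v_n(i)\lambda^n/n!$ converges for all $\lambda$, and equals $E[-e^{-\lambda R}]$ under $f^\infty$ with $X_0=i$. By (3.2),
$$\Delta(\lambda,i,a):=\sum_jq(j\mid i,a)V(\lambda,j)-\alpha\lambda\,\partial_\lambda V(\lambda,i)-\lambda r(i,a)V(\lambda,i)=\sum_{n\ge1}d_n(i,a)\frac{\lambda^n}{n!}.$$
Each of these finitely many series is zero or has a negative first nonzero coefficient. So $\Delta\le0$ on a common interval $[0,\lambda_0]$ with $\lambda_0>0$.

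Fix $\lambda$ in this interval and any policy. Put
$$R_t=\int_0^te^{-\alpha u}r(X_u,a_u)\,du,\qquad Y_t=\sum_je^{-\lambda R_t}V(\lambda e^{-\alpha t},j)\,1_{\{X_t=j\}}.$$
By the forward equation, $1_{\{X_t=j\}}-\int_0^tq(j\mid X_u,a_u)\,du$ is a martingale. The coefficients of the indicators in $Y_t$ are adapted, bounded and uniformly Lipschitz in $t$. Integration by parts thus shows that
$$Y_t-\int_0^te^{-\lambda R_u}\Delta(\lambda e^{-\alpha u},X_u,a_u)\,du$$
is a martingale, whence $EY_t\le EY_0=EV(\lambda,X_0)$. As $t\to\infty$, $Y_t$ converges boundedly to $-e^{-\lambda R}$, and the assertion follows. ∎

## REFERENCES

[1] BÄUERLE, N., PITERA, M. and STETTNER, Ł. (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.

[2] FITZSIMMONS, P. J. and PITMAN, J. (1999). Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Process. Appl.* **79** 117–134.

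[3] GUO, X., HUANG, X. and ZHANG, Y. (2015). On the first passage $g$-mean-variance optimality for discounted continuous-time Markov decision processes. *SIAM J. Control Optim.* **53** 1406–1424.

[4] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes.* Technology Press and Wiley, New York.

[5] JAQUETTE, S. C. (1973). Markov decision processes with a new optimality criterion: discrete time. *Ann. Statist.* **1** 496–505.

[6] JAQUETTE, S. C. (1975). Markov decision processes with a new optimality criterion: continuous time. *Ann. Statist.* **3** 547–553.

[7] KADOTA, Y., KURANO, M. and YASUDA, M. (1995). Discounted Markov decision processes with general utility functions. *RIMS Kôkyûroku* **899**.

[8] LIN, Y. (1992). The continuous time discounted moment optimal model and its relation to discrete time quasi-discounted moment optimality (in Chinese). *Acta Math. Sinica* **35**.

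[9] MILLER, B. L. (1968). Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM J. Control* **6** 266–280.

[10] MILLER, B. L. and VEINOTT, A. F., JR. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

[11] SOBEL, M. J. (1982). The variance of discounted Markov decision processes. *J. Appl. Probab.* **19** 794–802.

[12] STANLEY, R. P. (1980). Differentiably finite power series. *European J. Combin.* **1** 175–188.

[13] XIA, L. (2018). Mean–variance optimization of discrete time discounted Markov decision processes. *Automatica* **88** 76–82.
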